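\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Clustering and the Capacity Gain of Diluted Non-Monotonic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-monotonic neurons improve the fully connected Hebbian network, but not the
extremely diluted one. We study the changeover. For binary neurons with a
smooth stochastic response, on any nearly regular graph of large degree, we
compute at each fixed time the exponential rate at which the probability of a
wrong-signed local field vanishes with the load. The long-time limit of this
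rate measures the capacity at small error. On undirected graphs, a neuron with
a retrieval fixed point can outperform all monotonic ones in this sense if and
only if the limiting clustering coefficient is positive. The best gain is an
explicit function of the spectrum, and reverse-wedge neurons approach it. For
random asymmetric dilution of $N$ neurons with connectivity $c>0$ the best gain
is $1/(1-c)$, or $1/(1-3c/4)$ with parallel updating, and at loads of order
$1/\ln N$ the gain persists up to time $e^{\sqrt N}$. For noiseless neurons in
diluted layered networks, the critical load itself is improved at every $c>0$,
by an amount that is exponentially small in $1/\sqrt c$ as $c\to0$.
\end{abstract}

\section*{1. Introduction}

In a Hebbian network, the patterns that are not being recalled disturb each
neuron with a crosstalk field. Morita \cite{Mo} found that retrieval improves
if a neuron reverses its output when its input becomes too strong. We begin
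with what is known about this effect in different architectures.

Most of the work concerns full connectivity. Mean-field and signal-to-noise
calculations predict a larger critical load \cite{NO,SF,In}. For the binary
reverse-wedge neuron, Inoue \cite{In} finds $0.211$ in place of $0.138$.
Kabashima and Mimura \cite{KM} recently gave the dynamical mean-field theory of
Morita's analog model. Yanai and Amari \cite{YA} obtained an error-free
capacity of order $N/\sqrt{\ln N}$ for two-stage neurons.

Under extreme asymmetric dilution the dynamics is exactly solvable \cite{DGZ}.
Mainieri and Erichsen \cite{ME} worked out its phase diagram for the reverse
wedge. They found periodic and chaotic phases, but no gain in capacity. They
asked where, between connectivity zero and connectivity one, the changeover
takes place.

On general graphs, the capacity theorems that we know concern monotonic
neurons. The error-free capacity $N/(2\ln N)$ of the complete graph \cite{MPRV}
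extends, in order of magnitude, to graphs with a large spectral gap
\cite{KP,LV}. Replica calculations indicate that random dilution acts as an
additional noise \cite{So} and that loops of the graph enter the crosstalk
\cite{CG}. In simulations, clustering degrades the monotonic network \cite{Ki}.

We show here that clustering is exactly what a non-monotonic neuron needs. In
Sections 2--4 the neurons are binary and noisy, and the recalled bit is the
sign of the local field, as in \cite{Mo,KM}. With $C$ inputs per neuron and a
vanishing bit error probability $\varepsilon$, the number of stored patterns is
asymptotic to $gC/(2\ln(1/\varepsilon))$. We call $g$ the gain. Its best
monotonic value is $1$.

Section 2 computes the gain at each fixed time, on any nearly regular graph.
Section 3 lets the time grow and optimizes over all neurons whose overlap
converges to a positive value. For undirected graphs, the optimum exceeds $1$
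precisely when the clustering coefficient has a positive limit. For the random
dilution of \cite{ME} at connectivity $c$, it equals $1/(1-c)$. Section 4
proves, for that network at loads $O(1/\ln N)$, that the gain of a stable
retrieval state is not a transient effect. Section 5 turns to noiseless neurons
and the usual critical load, in a layered architecture. There too the
changeover is at $c=0$. We do not determine the critical load of the recurrent
network at $c>0$.

\section*{2. Network dynamics}

Let $A_{ij}=1$ if neuron $j$ sends its output to neuron $i$, and $A_{ij}=0$
otherwise, with $A_{ii}=0$. The patterns $\xi^0,\dots,\xi^p$ are independent
and uniform in $\{\pm1\}^N$. The couplings and local fields are
\[
K=A/C,\qquad J_{ij}=K_{ij}\sum_{\mu=0}^p\xi_i^\mu\xi_j^\mu,\qquad h(t)=JS(t),
\]
and the load is $\alpha=p/C$. In Sections 2--4 we let $C\to\infty$ and assume
\begin{equation}\label{hyp}
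C^{-1/4}\le\alpha\to0,\qquad
\text{in-degrees }=C(1+O(C^{-1/8})),\qquad \text{out-degrees }\le2C .
\end{equation}
Nothing else is assumed about the graph or about $N$ in this section.

At each step, every neuron independently keeps its state with probability
$1-\eta$. Otherwise it takes the value $\pm1$ with probability
$(1\pm f(h_i))/2$. Here $0<\eta\le1$, and $\eta=1$ is parallel updating. The
response $f:\mathbb R\to(-1,1)$ is odd, and $\artanh f$ has bounded first and
second derivatives. The \emph{rule} $(f,\eta)$ does not depend on $C$.
Examples are $f(h)=\tanh\beta h$ and the noisy reverse wedge of \cite{In},
\begin{equation}\label{wedge}
f(h)=\tanh\beta h-\tanh\beta(h-\theta)-\tanh\beta(h+\theta).
\end{equation}
The latter is the convolution of
$F_\theta(h)=\operatorname{sgn}h-\operatorname{sgn}(h-\theta)
-\operatorname{sgn}(h+\theta)$ with a logistic density. The first two
derivatives of that density are bounded by a multiple of the density, so
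\eqref{wedge} satisfies our assumption.

The network is to recall $\xi^0$. Since $f$ is odd, we may take $\xi^0=\one$.
The initial states are independent of each other and of the other patterns,
with mean $m_0\in(0,1]$. The error probability is
\[
P_i(t)=P\bigl(h_i(t)\le0\bigr).
\]
Define
\[
m_{t+1}=(1-\eta)m_t+\eta f(m_t),\qquad \chi_t=f'(m_t),\qquad
G^{ts}=K\prod_{s\le u<t}(1-\eta+\eta\chi_uK).
\]
Put $a_0=m_0$ and $w_0=1-m_0^2$. For $s\ge1$ put $a_s=\eta f(m_{s-1})$ and
$w_s=1-m_s^2-(1-\eta)^2(1-m_{s-1}^2)$. Finally, let
\begin{equation}\label{r}
r_i(t)=C\sum_j\Bigl[\Bigl(\sum_{s\le t}a_sG^{ts}_{ij}\Bigr)^2
+\sum_{s\le t}w_s\bigl(G^{ts}_{ij}\bigr)^2\Bigr].
\end{equation}

\begin{theorem}\label{T1}
Assume \eqref{hyp}. For every fixed $t\ge1$ with $m_t>0$, uniformly in the
graph and in the site $i$,
\[
-2\alpha\ln P_i(t)=\frac{m_t^2}{r_i(t)}+o(1).
\]
\end{theorem}

The rest of this section is the proof. It is a cavity argument in which the two
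networks are compared through the likelihoods of their trajectories. Changes of
measure of this kind go back to the study of spin-glass dynamics \cite{BG}.

\subsection*{Notation}

Write $\xi_i=(\xi_i^1,\dots,\xi_i^p)$. Then
\[
h_i=M_i+\xi_i\cdot U_i,\qquad M_i=\sum_jK_{ij}S_j,\qquad
U_i=\sum_jK_{ij}S_j\xi_j\in\mathbb R^p .
\]
We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and
$L$ for constants independent of $C$. An event is \emph{negligible} if
$\alpha$ times the logarithm of its probability tends to $-\infty$.

We write $X\prec y$ if for every $\Lambda$ there is an $L$ such that
$P(|X|>Ly)\le e^{-\Lambda p}$ for large $C$, uniformly in the sites and sets
involved. Since $p\ge C^{3/4}$, these exceptional events are negligible, and
the relation survives a maximum over polynomially many (in $C$) variables.

We use the inequalities of Hoeffding, Bernstein and Hanson--Wright, nets of the
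sphere, and the following form of Talagrand's convex concentration inequality
\cite{Ve,BLM}. If $\zeta$ has independent centered coordinates bounded by $2$,
then for a fixed vector $v$ and matrix $H$,
\begin{equation}\label{conc}
P\Bigl(\bigl|\,|v+H\zeta|-(|v|^2+\E|H\zeta|^2)^{1/2}\bigr|>u\|H\|\Bigr)
\le Le^{-u^2/L}.
\end{equation}
Apply this to $(\omega_j\,v\cdot\xi_j)_j$, with $v$ in a net of the unit sphere
of $\mathbb R^p$. For deterministic weights $\omega_j$ we get
\begin{equation}\label{norm}
\bigl\|\text{matrix with columns }\omega_j\xi_j\bigr\|
\prec|\omega|+\sqrt p\,\max_j|\omega_j| .
\end{equation}
In particular, the matrix $\Xi_B$ with columns $\xi_j$, $j\in B$, satisfies
$\|\Xi_B\|^2\prec|B|+p$.

\subsection*{Cutting the outputs of a set of neurons}

Let $Q^B$ be the joint law of the patterns and the trajectory when the columns
of $J$ indexed by $B$ are set to zero in the dynamics. Under $Q^B$, the vectors
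$\xi_j$, $j\in B$, are independent of the patterns and trajectories of all
other neurons. The symbols $h,M,U$ keep their meaning as functions of
$(\xi,S)$.

Let $\ell$ be the Lipschitz constant of $\artanh f$. Fix patterns for which
$\max_S|J_{\cdot B}S_B|^2\le D$. For $q>1$ and any event $\mathcal E$
determined by time $t$,
\begin{equation}\label{ren}
P(\mathcal E\mid\xi)\le e^{(q-1)\ell^2tD/2}\,Q^B(\mathcal E\mid\xi)^{1-1/q},
\end{equation}
and the same holds with $P$ and $Q^B$ exchanged.

Indeed, consider the likelihood ratio of a spin with mean $\tanh x$ to one with
mean $\tanh y$. The logarithm of its $q$th moment under the second law is
\[
\ln\cosh(y+q(x-y))-q\ln\cosh x+(q-1)\ln\cosh y\le\tfrac12q(q-1)(x-y)^2,
\]
because $(\ln\cosh)''\le1$. Mixing both laws with the same point mass cannot
increase this moment. Multiplying over sites and times and using H\"older's
inequality gives \eqref{ren}.

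\begin{lemma}\label{L1}
Let $b=\lceil C\alpha^{2/3}\rceil$ and $|B|\le b$. Then
$\|J_{BB}\|\prec\alpha^{2/3}$. Moreover, for variables determined by a fixed
time, the relation $\prec$ has the same meaning under $P$ and under $Q^B$.
\end{lemma}

\begin{proof}
Put $W=J-K$. For unit vectors $x,y$, the variable $y\cdot W_{BB}x$ is a
centered quadratic form in the patterns. Its matrix has operator norm at most
$1/C$ and Hilbert--Schmidt norm at most $\sqrt p/C$. Since $b\ge p$, the
Hanson--Wright inequality and two nets of size $9^b$ give
$\|W_{BB}\|\prec b/C$. Also $\|K_{BB}\|\le b/C$. This proves the first claim.

For the second, note that $|K_{\cdot B}S_B|^2\le2b^2/C$. For $k\notin B$, the
$k$th coordinate of $W_{\cdot B}S_B$ is $\xi_k\cdot v_k$, where
$v_k=\sum_{j\in B}K_{kj}S_j\xi_j$. These vectors satisfy
\[
\sum_k|v_k|^2\le2b\|\Xi_B\|^2/C,\qquad \max_k|v_k|\le\sqrt b\,\|\Xi_B\|/C .
\]
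Condition on $\Xi_B$, apply \eqref{conc} with $u=L\sqrt b$, and take a union
bound over the $2^{|B|}$ values of $S_B$. Together with the first claim, this
gives $\max_S|J_{\cdot B}S_B|^2\prec b^2/C\le p$. Now use \eqref{ren} with
$q=2$ and average over the patterns.
\end{proof}

\subsection*{The response to the crosstalk}

\begin{lemma}\label{L2}
Suppose that $M_j-m_t\prec\sqrt\alpha$ and $U_j\prec\sqrt\alpha$ at a fixed
time $t$, for all $j$. Then at that time
\begin{gather}
\sum_jK_{ij}(h_j-m_t)^2\prec\alpha,\label{sq}\\
\sum_jK_{ij}\bigl[(f(h_j)-f(m_t))\xi_j-\chi_tU_j\bigr]\prec\alpha^{2/3}.
\label{lin}
\end{gather}
\end{lemma}

\begin{proof}
Partition the inputs of $i$ into sets $B$ with $b/2\le|B|\le b$. It suffices to
prove both bounds for the average over one such set. By Lemma~\ref{L1} we may
work under $Q^B$.

Let $M_j'$, $U_j'$ and $h_j'=M_j'+\xi_j\cdot U_j'$ contain only the inputs from
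outside $B$. Then
\[
|M_j-M_j'|\le b/C,\qquad |U_j-U_j'|\le\sqrt b\,\|\Xi_B\|/C,\qquad
|(h-h')_B|\le\sqrt b\,\|J_{BB}\| .
\]
Passing to the primed variables therefore changes the average in \eqref{lin},
and the root mean square in \eqref{sq}, by a quantity $\prec\alpha^{2/3}$.

Now condition on the neurons outside $B$. The pairs $(\xi_j,h_j')$, $j\in B$,
are independent. The variables $h_j'-m_t$ and $Y_j=f(h_j')-f(m_t)$ have
sub-Gaussian norm at most $L(|M_j'-m_t|+|U_j'|)\prec\sqrt\alpha$. Bernstein's
inequality gives \eqref{sq}. Applied to $Y_j\,v\cdot\xi_j$, with $v$ in a net
of size $5^p$, it also gives
\[
\frac1{|B|}\sum_{j\in B}(Y_j\xi_j-\E Y_j\xi_j)
\prec\sqrt\alpha\,\sqrt{p/b}\le\alpha^{2/3}.
\]
Finally, by Taylor's formula and Khintchine's inequality, every unit vector $v$
satisfies
\[
\E[Y_j\,v\cdot\xi_j]=\chi_t\,v\cdot U_j'+O\bigl(|U_j'|^2+(M_j'-m_t)^2\bigr).
\]
This proves \eqref{lin}.
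\end{proof}

Let $\mathcal Q$ be the cube $[-\alpha^{5/4},\alpha^{5/4}]^p$. We call site $i$
\emph{$(m,r)$-typical} at time $t$ if, for each $\epsilon>0$, outside a
negligible event,
\[
|M_i-m|\le\epsilon,\qquad
\bigl||U_i|-\sqrt{\alpha r}\bigr|\le\epsilon\sqrt\alpha,\qquad
\dist(U_i,\mathcal Q)\le\epsilon\sqrt\alpha .
\]

\begin{lemma}\label{L3}
At every fixed time $t$, the bound \eqref{sq} holds and each site $i$ is
$(m_t,r_i(t))$-typical.
\end{lemma}

\begin{proof}
Set $\zeta(0)=S(0)-m_0\one$ and
$\zeta(t+1)=S(t+1)-(1-\eta)S(t)-\eta f(h(t))$. Given the patterns and the past,
these vectors have independent centered coordinates bounded by $2$. Define
\[
V_i(t)=\sum_{s\le t}\sum_jG^{ts}_{ij}\,(a_s+\zeta_j(s))\,\xi_j .
\]
Call deterministic weights \emph{local} if
$|\omega_j|\le L\sum_{k=1}^L(K^k)_{ij}$ for some $i$. Such weights are
$O(1/C)$, and they are dominated by a combination, with bounded total mass, of
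polynomially many rows of $K$. The rows of $G^{ts}$ are local, so \eqref{conc}
and \eqref{norm} give $V_i(t)\prec\sqrt\alpha$.

We prove by induction that, for all local weights and all $i$,
\begin{equation}\label{ind}
\sum_j\omega_j(S_j(t)-m_t)\prec\sqrt\alpha,\qquad
U_i(t)-V_i(t)\prec\alpha^{2/3}.
\end{equation}
At $t=0$ use Hoeffding's inequality and $U=V$. If \eqref{ind} holds at time
$t$, then Lemma~\ref{L2} applies, since $C^{-1/8}\le\sqrt\alpha$. The first
bound at time $t+1$ follows from \eqref{sq} and Hoeffding's inequality. By
\eqref{lin}, up to an error $\prec\alpha^{2/3}$,
\[
U_i(t+1)=(1-\eta)U_i(t)+\eta\chi_t\sum_jK_{ij}U_j(t)
+\sum_jK_{ij}(a_{t+1}+\zeta_j(t+1))\xi_j .
\]
The vectors $V_i$ satisfy this recursion exactly, which proves the second
bound.

It remains to study $V_i(t)$. For $s\ge1$ the conditional variance of
$\zeta_j(s)$ is
\[
1-\bigl((1-\eta)S_j(s-1)+\eta f(h_j(s-1))\bigr)^2 .
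\]
If $h_j$ is replaced by $m_{s-1}$, this becomes a positive affine function of
$S_j\in\{\pm1\}$, whose value at $m_{s-1}$ is $w_s$. In particular $w_s>0$. The
weights $C(G^{ts}_{ij})^2$ are local. Hence, by \eqref{sq} and \eqref{ind}, the
term of $V_i(t)$ containing $\zeta(s)$ has conditional mean square
$pw_s\sum_j(G^{ts}_{ij})^2$, up to an error $\prec\alpha^{3/2}$.

Reveal first the patterns, and then $\zeta(0),\dots,\zeta(t)$. At each stage
apply \eqref{conc} with $u=p^{1/3}$ and with $v$ the part of $V_i(t)$ already
revealed. All matrices involved have norm $\prec C^{-1/2}$. Outside a
negligible event we obtain $|V_i(t)|=\sqrt{\alpha r_i(t)}+o(\sqrt\alpha)$.

Lastly, by Azuma's inequality,
$P(V_i(t)\notin\mathcal Q)\le2p\exp(-C\alpha^{5/2}/L)$. This is negligible,
since $C\alpha^{5/2}\ge\max(\alpha^{-3/2},C^{3/8})$.
\end{proof}

\subsection*{The error probability}

\begin{lemma}\label{L4}
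Suppose that site $i$ is $(m,r)$-typical at a time $t=O(\alpha^{-3/2})$, where
$m>0$ is fixed and $r$ stays in a compact subset of $(0,\infty)$. Then
$-2\alpha\ln P_i(t)=m^2/r+o(1)$.
\end{lemma}

\begin{proof}
Put $Q=Q^{\{i\}}$. By \eqref{norm}, applied to the neurons that receive input
from $i$, we have $|J_{\cdot i}|^2\prec\alpha$. Thus \eqref{ren} gives
\[
P(\mathcal E)\le e^{Lq/\sqrt\alpha}\,Q(\mathcal E)^{1-1/q}+e^{-p},
\]
and the same with $P$ and $Q$ exchanged. Since $q$ is arbitrary, the site is
also typical under $Q$, and it suffices to prove the result for $Q$.

Under $Q$, the vector $\xi_i$ is independent of $(M_i,U_i)$. The upper bound on
the probability is then Hoeffding's inequality.

For the lower bound, let $U^\flat$ be $U_i$ with the coordinates exceeding
$2\alpha^{5/4}$ in modulus set to zero. Then
$|U_i-U^\flat|\le2\dist(U_i,\mathcal Q)$. By symmetry, the conditional
probability of $h_i\le0$ is at least half that of
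$\xi_i\cdot U^\flat\le-M_i$. Kolmogorov's exponential lower bound
\cite[Lemma 8.1]{LT} states that
\[
P(\xi_i\cdot v\le-x)\ge e^{-(1+o(1))x^2/2|v|^2}
\quad\text{if}\quad x/|v|\to\infty,\quad x\max_\mu|v^\mu|/|v|^2\to0 .
\]
Both conditions hold for $v=U^\flat$ and $x=M_i$. Let $\epsilon\to0$.
\end{proof}

For fixed $t\ge1$ we have $w_t+o(1)\le r_i(t)\le L$. Lemmas~\ref{L3} and
\ref{L4} therefore prove Theorem~\ref{T1}.

\section*{3. Storage capacity and clustering}

We say that a sequence of graphs with a marked site $i$ has \emph{spectral law}
$\nu$, a probability measure on $[-1,1]$, if
\[
C\sum_j(K^{k+1})_{ij}(K^{l+1})_{ij}\longrightarrow\int\lambda^{k+l}\,d\nu
\qquad(k,l\ge0).
\]
Every sequence of undirected graphs satisfying \eqref{hyp} has a spectral law
along a subsequence. It is a limit of the spectral measure of $K$ at $i$,
weighted by $C\lambda^2$. The mean of $\nu$,
\[
\kappa=\int\lambda\,d\nu=\lim C^{-2}\sum_{j,k}A_{ij}A_{ik}A_{kj}\ \ge0,
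\]
is the \emph{clustering coefficient}: the fraction of pairs of inputs of $i$
that are themselves connected.

A rule \emph{retrieves} if $m_t$ converges to some $m>0$. We then put
$\chi=f'(m)$ and define its gain by
\[
g=\limsup_{t\to\infty}\ \lim_{C\to\infty}\bigl(-2\alpha\ln P_i(t)\bigr).
\]

\begin{theorem}\label{T2}
Assume \eqref{hyp}, let the graphs have spectral law $\nu$, and fix
$m_0\in(0,1]$.
\begin{enumerate}
\item[(a)] The supremum of $g$ over retrieving rules with nondecreasing $f$ is
$1$.
\item[(b)] The supremum of $g$ over all retrieving rules is
\[
g^*=\sup\Bigl\{\Bigl(\int\frac{d\nu(\lambda)}{(1+x\lambda)^2}\Bigr)^{-1}:\
x\ge0,\ \ 1+x\lambda>0\text{ on }\operatorname{supp}\nu\Bigr\}.
\]
The reverse wedges \eqref{wedge} alone have the same supremum.
\item[(c)] If $\kappa=0$, then $g^*=1$. If $\kappa>0$, some reverse wedge with
parallel updating has $g\ge1+\kappa^2/5$.
\end{enumerate}
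\end{theorem}

\begin{proof}
By \eqref{r}, $r_i(t)$ converges to $r(t)=\int(\Phi_t^2+\Psi_t)\,d\nu$, where
$\Phi_0=m_0$, $\Psi_0=w_0$ and
\[
\Phi_{t+1}=(1-\eta+\eta\chi_t\lambda)\Phi_t+a_{t+1},\qquad
\Psi_{t+1}=(1-\eta+\eta\chi_t\lambda)^2\Psi_t+w_{t+1}.
\]
For a retrieving rule, $a_t\to\eta m$ and $w_t\to\eta(2-\eta)(1-m^2)>0$.
Hence $\Phi_t^2+\Psi_t$ converges to
\begin{equation}\label{R}
R(\lambda)=\frac{m^2}{(1-\chi\lambda)^2}
+\frac{\eta(2-\eta)(1-m^2)}{1-(1-\eta+\eta\chi\lambda)^2}
\end{equation}
locally uniformly on the set where $|1-\eta+\eta\chi\lambda|<1$. Elsewhere
$\Psi_t\to\infty$, and we put $R=\infty$. By Theorem~\ref{T1} and Fatou's
lemma,
\begin{equation}\label{g}
g\le m^2\Big/\!\int R\,d\nu ,
\end{equation}
with equality if $R$ is finite on $\operatorname{supp}\nu$.

(a) If $f$ is nondecreasing, then $a_s,\chi_s\ge0$, and
$G^{ts}\ge(1-\eta)^{t-s}K$ entrywise. Therefore
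$r(t)\ge m_t^2+(1-m_t^2)=1$ and $g\le1$. For $f=\tanh\beta h$, $\eta=1$ and
$\beta\to\infty$, we have $m\to1$ and $\chi\to0$, so $g\to1$.

(b) Suppose $g>0$. By \eqref{g}, $\chi\lambda<1$ almost everywhere and
$1/g\ge\int(1-\chi\lambda)^{-2}d\nu$. If $\chi\ge0$, Jensen's inequality bounds
this integral below by $(1-\chi\kappa)^{-2}\ge1$, so $g\le1\le g^*$. If
$\chi<0$, every $x\in[0,|\chi|)$ is allowed in the supremum, and letting
$x\uparrow|\chi|$ gives $g\le g^*$.

Conversely, the value $1$ at $x=0$ is a limit of values at small $x>0$. So fix
an allowed $x>0$, and take \eqref{wedge} with
\[
\theta=1+\frac1{2\beta}\ln\frac{4\beta}{\Lambda},\qquad\Lambda=xe^x .
\]
In the variable $y=2\beta(1-m)$ the overlap evolves by
$y\mapsto(1-\eta)y+\eta\Theta(y)$, where $\Theta(y)=2\beta(1-f(m))>0$ and
$\Theta'(y)=f'(m)$. On the interval that corresponds to $m_0/2\le m\le1$,
\[
\Theta(y)=\frac{\Lambda e^{-y}}{1+\Lambda e^{-y}/4\beta}
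+O(\beta e^{-\beta m_0})=\Lambda e^{-y}+o(1)\qquad(\beta\to\infty),
\]
uniformly and together with the first derivative. For large $\beta$ this
interval is invariant. If $\eta(1+\Lambda)<1$, the map is a contraction on it.
If instead $\eta=1$ and $x<1$, the second iterate is a contraction, since its
derivative has modulus at most $\Lambda/e+o(1)$.

In both cases the rule retrieves, and the fixed point tends to $y=x$. Thus
$m\to1$, $\chi\to-x$, and $R\to(1+x\lambda)^{-2}$ uniformly on
$\operatorname{supp}\nu$. Equality in \eqref{g} completes the proof of (b).

(c) If $\kappa=0$, Jensen's inequality gives $\int(1+x\lambda)^{-2}d\nu\ge1$.
If $\kappa>0$, take $x=\kappa/5$ and $\eta=1$. For $|z|\le1/5$,
\[
(1+z)^{-2}=1-2z+z^2\,\frac{3+2z}{(1+z)^2}\le1-2z+4.1z^2 .
\]
Hence $\int(1+x\lambda)^{-2}d\nu<1-\kappa^2/5$, and a large $\beta$ suffices.
\end{proof}

Two examples show that the connectivity $C/N$ does not decide the matter. The
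complete bipartite graph with equal parts has $C/N=1/2$ and no triangles, so
$g^*=1$. Next, place the neurons on an $n\times n$ grid and join those in a
common row or column. Here $C=2(n-1)$, so $C/N\to0$. The matrix $K$ has the
eigenvalue $(n-2)/(2n-2)$ with multiplicity $2(n-1)$, and this eigenvalue
carries all the weight in the limit. Thus $\nu=\delta_{1/2}$ and $g^*=\infty$.

We now return to the network of \cite{ME}, at positive connectivity.

\begin{corollary}
Let the $A_{ij}$, $i\ne j$, be independent with fixed mean $c\in(0,1]$, let
$C=cN$, and let $C^{-1/4}\le\alpha\to0$. Then
\[
g^*=\frac1{1-c},
\]
which is infinite at $c=1$. With parallel updating, the supremum over
retrieving rules is $1/(1-3c/4)$. Reverse wedges approach both values.
\end{corollary}

\begin{proof}
By Chernoff's bound, outside a negligible set of graphs, all degrees are
$C(1+O(C^{-1/8}))$ and all entries of $K^2$ are $(1+o(1))/N$. The same then
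holds for every fixed higher power of $K$, so
$\nu=(1-c)\delta_0+c\delta_1$. Let $x\to\infty$ in Theorem~\ref{T2}(b). For
$\eta=1$, a positive gain requires $|\chi|<1$, and then \eqref{g} gives
$1/g\ge1-c+c/4$. The construction above, with $x\uparrow1$, approaches this
bound.
\end{proof}

Thus a negative slope can cancel the fraction $c$ of the crosstalk variance and
no more. The parallel network is at its best as $\chi\downarrow-1$, that is, at
the first period doubling of the overlap map.

\section*{4. Long-time behavior}

The gain was defined by sending $C$ to infinity before $t$. We now show that it
also describes a finite randomly diluted network at very late times. In this
section, probabilities include the choice of the graph.

\begin{theorem}\label{T3}
Consider the network of the Corollary, with $C^{-1/4}\le\alpha=O(1/\ln N)$.
Suppose that the rule retrieves and that its fixed point is stable,
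$|1-\eta+\eta\chi|<1$. Then
\[
-2\alpha\ln P_i(t)\to g\qquad\text{uniformly for }
\alpha^{-3/2}\le t\le e^{\sqrt N}.
\]
\end{theorem}

The reverse wedges constructed above are stable. Take
$p\sim\gamma C/(2\ln N)$, so that $P_i(t)=N^{-g/\gamma+o(1)}$. If $\gamma<g$,
then at any prescribed time in this range all $N$ fields have the correct sign
with probability tending to one. If $\gamma>g$, the expected number of wrong
signs diverges.

For the proof we show that, near the retrieval state, the dynamics contracts
gradients of observables. Deducing mixing and concentration from such a
contraction is a standard scheme; see, for instance, \cite{Ol}.

\subsection*{The couplings}

Let $\Pi$ be the orthogonal projection on the span of the $p+1$ patterns, and
fix a small $\delta>0$. Outside a negligible event,
\begin{equation}\label{dis}
\|J-\Pi\|=o(1),\qquad |J_{j\cdot}|^2+|J_{\cdot j}|^2\le L\alpha
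\ \text{ for all }j,\qquad
\max_{|B|\le\delta N}\|\Pi_{B\cdot}\|^2\le L\delta\ln(1/\delta).
\end{equation}

To see this, use the usual singular value bounds for a random sign matrix and
its submatrices \cite{Ve}. They give the last two statements, and also
$\|N^{-1}\sum_\mu\xi^\mu(\xi^\mu)^{\mathsf T}-\Pi\|\prec\sqrt\alpha$. Given the
patterns, $J$ has mean $N^{-1}\sum_\mu\xi^\mu(\xi^\mu)^{\mathsf T}$ up to a
diagonal $O(\alpha)$. Its centered entries are independent and bounded by
$b_{jk}=|1+\xi_j\cdot\xi_k|/C\le2\alpha$. By \cite{BvH}, the expected norm of
such a centered matrix is at most $L(\sigma+\max b_{jk}\sqrt{\ln N})$, where
$\sigma$ is the largest Euclidean norm of a row or column of $(b_{jk})$. This
is $O(\sqrt\alpha)$. By convex concentration, an excess $\alpha^{1/4}$ has
probability at most $L\exp(-\alpha^{-3/2}/L)$.

We now fix a graph and patterns with these properties.

\subsection*{Contraction}

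Extend each function $\varphi$ on $\{\pm1\}^N$ multilinearly to $[-1,1]^N$, and
put $\|\varphi\|_*=\max_S|\nabla\varphi(S)|$. The gradient at an interior point
is an average of gradients at vertices, so the extension is
$\|\varphi\|_*$-Lipschitz. We shall use the observables
\begin{equation}\label{obs}
\begin{gathered}
\varrho=\bigl(N^{-1}|JS-m\one|^2+\alpha^2\bigr)^{1/2},\qquad M_i,\\
\bigl(|U_i|^2+\alpha^2\bigr)^{1/2},\qquad
\bigl(\dist(U_i,\mathcal Q)^2+\alpha^2\bigr)^{1/2}.
\end{gathered}
\end{equation}
All four satisfy $\|\varphi\|_*\le L/\sqrt N$. This is clear for $M_i$. Each of
the others is a $1$-Lipschitz function, with $1/\alpha$-Lipschitz gradient, of
a vector $ZS$, where $\|Z\|\le L/\sqrt N$ and $|Z_{\cdot j}|^2\le L\alpha/N$.
Taylor's formula gives
$\|\varphi\|_*\le\|Z\|+\alpha^{-1}(\sum_j|Z_{\cdot j}|^4)^{1/2}$, as required.

Choose a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on some interval
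$[0,\delta']$, vanishes beyond $\delta$, and satisfies $|z\psi'(z)|\le\delta$.
Let $T$ be the transition kernel with the modified fields
\[
\tilde h(S)=m\one+\psi(\varrho(S))\,(JS-m\one).
\]
It agrees with the true kernel where $\varrho\le\delta'$.

\begin{lemma}\label{L5}
If $\delta$ is small enough, there is a $\rho<1$ such that
$\|T\varphi\|_*\le\rho\|\varphi\|_*$ for all $\varphi$ and all large $N$. The
true kernel satisfies the same bound with a constant $L$ in place of $\rho$.
\end{lemma}

\begin{proof}
Let $\|\varphi\|_*=1$, fix $S$, and let $S^j$ be $S$ with spin $j$ flipped. Let
$H$ have the columns $-S_j(\tilde h(S^j)-\tilde h(S))/2$. It is the sum of
$J\diag(\psi(\varrho(S^j)))$ and the rank-one matrix
$(JS-m\one)\nabla(\psi\circ\varrho)^{\mathsf T}$. One flip changes $\varrho$ by
$O(\sqrt{\alpha/N})$, so the rank-one part has norm at most
$L\varrho|\psi'(\varrho)|+o(1)$. By \eqref{dis},
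\[
\|H-\psi(\varrho(S))\Pi\|\le L\delta+o(1),
\]
with $L$ independent of $\delta$. Since $|(JS)_k|\le L\sqrt{\alpha N}$, all
rows and columns of $H$ have squared norm $O(\alpha)$.

Let $Y$ have independent $\pm1$ coordinates with means $y_k=f(\tilde h_k(S))$,
and put $X=(1-\eta)S+\eta Y$. By multilinearity, $T\varphi(S)=\E\varphi(X)$.
Replacing $S$ by $S^j$ multiplies the law of $Y$ by the density
\[
\mathcal L_j=\prod_k(1+\Delta_{kj}\hat Y_k),\qquad
\hat Y_k=\frac{Y_k-y_k}{\sqrt{1-y_k^2}},\qquad
\Delta_{kj}=\frac{f(\tilde h_k(S^j))-y_k}{\sqrt{1-y_k^2}} .
\]
Therefore
\begin{equation}\label{grad}
\partial_jT\varphi(S)=(1-\eta)\E[\partial_j\varphi(X)\mathcal L_j]
-\tfrac12S_j\E[\varphi(X)(\mathcal L_j-1)].
\end{equation}

Our assumption on $f$ gives $|f'|+|f''|\le L(1-f^2)$. Hence
\[
\Delta_{kj}=-2S_j\frac{f'(\tilde h_k)}{\sqrt{1-y_k^2}}H_{kj}+O(H_{kj}^2).
\]
The remainder has absolute row and column sums $O(\alpha)$, and so has norm
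$O(\alpha)$. Thus $\Gamma=\Delta^{\mathsf T}\Delta$ has norm $O(1)$ and
diagonal $O(\alpha)$. It follows that $\E(\mathcal L_j-1)^2=O(\alpha)$.
Replacing $\mathcal L_j$ by $1$ in the first term of \eqref{grad} then changes
the gradient by $O(\sqrt\alpha)$ in Euclidean norm.

Let $\mathcal L_j'$ be the part of $\mathcal L_j$ of degree at least two in
$\hat Y$, and let $\Gamma^{\circ n}$ denote an entrywise power. Schur's
inequality gives $\|\Gamma^{\circ n}\|\le\|\Gamma\|(\max_j\Gamma_{jj})^{n-1}$.
For a unit vector $v$, therefore,
\[
\E\Bigl(\sum_jv_j\mathcal L_j'\Bigr)^2
\le\sum_{n\ge2}\frac{v\cdot\Gamma^{\circ n}v}{n!}=O(\alpha).
\]
The variance of $\varphi(X)$ is at most $1$ by the Efron--Stein inequality. So
these parts also contribute $O(\sqrt\alpha)$ to the gradient. Evaluating the
part of degree one, we obtain
\[
\nabla T\varphi(S)=\bigl[(1-\eta)I+\eta\diag(f'(\tilde h))H\bigr]^{\mathsf T}
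\E\nabla\varphi(X)+O(\sqrt\alpha).
\]
With $\psi\equiv1$, this proves the claim about the true kernel.

For $T$ we have $|\tilde h-m\one|\le\delta\sqrt N$. At most $\delta N$
coordinates of $\tilde h$ therefore differ from $m$ by more than $\sqrt\delta$.
By \eqref{dis}, the matrix in brackets is within
$L\sqrt{\delta\ln(1/\delta)}+o(1)$ of $(1-\eta)I+\eta\chi\psi\Pi$. The latter
has norm at most $\max(1-\eta,|1-\eta+\eta\chi|)<1$.
\end{proof}

\subsection*{Proof of Theorem~\ref{T3}}

On probability laws, use the distance
$d(\mu,\mu')=\sup\{|\mu\varphi-\mu'\varphi|:\|\varphi\|_*\le1\}$. It is at most
$2\sqrt N$. For two product laws it is at most the Euclidean distance between
their means. By Lemma~\ref{L5}, $T$ contracts $d$ and has a unique invariant
law $\pi$.

Average \eqref{sq} over $i$. At any fixed time, $N^{-1}|h(t)-m_t\one|^2$ is
$\prec\alpha$ and is polynomially bounded. Its conditional expectation is
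therefore $O(\alpha)$, after we discard a negligible set of graphs and patterns.

Let $\mu$ be the product law with mean $m$. It is invariant for the dynamics in
which every field equals $m$. Comparing one step of that dynamics with $T$
gives $d(\mu T,\mu)\le L\sqrt{N\alpha}$. Hence
\begin{equation}\label{pi}
d(\mu T^k,\pi)\le L\rho^k\sqrt{N\alpha},\qquad \pi\varrho=O(\sqrt\alpha).
\end{equation}

Now run the true dynamics from the given initial condition for a fixed number
$t_0$ of steps, and continue with $T$. Call the laws $\mu_t$. Compare the first
$t_0$ steps with the dynamics in the fields $m_t\one$, which does not increase
$d$. This gives $d(\mu_{t_0},\mu)\le\sqrt N(|m_{t_0}-m|+o(1))$. For a large
$t_0$, contraction and \eqref{pi} yield $\mu_t\varrho\le\delta'/2$ for all
$t\ge t_0$.

Under any product law,
$\E e^{s(\varphi-\E\varphi)}\le e^{Ls^2\|\varphi\|_*^2}$
\cite[Chapter 6]{BLM}. Apply this to each step, going backwards in time. By
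Lemma~\ref{L5} the exponents form a convergent series. The same inequality, with
another constant, therefore holds under every $\mu_t$ and every $\mu T^k$. In
particular $\mu_t(\varrho>\delta')\le e^{-N/L}$ for $t\ge t_0$. Outside a
negligible event, the modified and true chains thus agree up to time
$e^{\sqrt N}$. This also holds when they start from $\mu$.

Put $t_*=\lceil\alpha^{-3/2}\rceil$. An indicator function has
$\|\varphi\|_*\le\sqrt N$. For $t_*\le t\le e^{\sqrt N}$, the difference
$|P_i(t)-P_i(t_*)|$ is therefore at most $2N\rho^{t_*-t_0}$ plus a negligible
probability. Since $\ln N=O(1/\alpha)$, the first term is negligible too.

It remains to treat the time $t_*$. By \eqref{pi}, each observable in
\eqref{obs} satisfies
\[
|\mu_{t_*}\varphi-\mu T^k\varphi|\le(L\rho^k+o(1))\sqrt\alpha .
\]
Under either law, a deviation $\epsilon\sqrt\alpha$ from the mean has
probability at most $2e^{-\epsilon^2p/L}$. For fixed $k$, Lemma~\ref{L3} with
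initial overlap $m$ gives the values of the last three observables under
$\mu T^k$, outside a negligible event. The corresponding $r(k)$ tends to
$\int R\,d\nu=m^2/g$. Taking $k$ large, we conclude that site $i$ is
$(m,m^2/g)$-typical at time $t_*$. Lemma~\ref{L4}, whose proof is unchanged by
averaging over the graph, finishes the proof. \qed

\section*{5. Noiseless layered networks}

We finally consider the deterministic parallel dynamics
$S_i(t+1)=F_\theta(h_i(t))$ of \cite{ME}, at a fixed load $\alpha>0$. The value
$\theta=\infty$ gives the monotonic sign neuron.

Arrange layers of $n$ neurons on a ring. Each neuron receives input from each
neuron of the preceding layer independently with probability $c\in(0,1]$, so
that $C=cn$. The network starts at the pattern. Both $n$ and the number of
layers tend to infinity before $t$ does.

Let $Z$ be a standard Gaussian variable with density $\phi$, and put
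$\mathcal M(x,y)=\E F_y(x+Z)$. Then $\mathcal M(0,y)=0$ and
\begin{equation}\label{Mx}
\mathcal M_x=2\phi(x)(1-\tau),\qquad\tau=2e^{-y^2/2}\cosh xy .
\end{equation}
The overlap converges in probability to $m_t$, where
$(m_0,v_0)=(1,c\alpha)$ and
\begin{equation}\label{map}
m_{t+1}=\mathcal M,\qquad
v_{t+1}=c\alpha+\mathcal M_x^2\,\frac{v_t}{\sigma_t^2},\qquad
\sigma_t^2=(1-c)\alpha+v_t .
\end{equation}
Here $\mathcal M$ and $\mathcal M_x$ are evaluated at
$(m_t/\sigma_t,\theta/\sigma_t)$. At $c=0$, \eqref{map} reduces to the overlap
map of the extremely diluted network. Recursions of this type are due to
Domany, Kinzel and Meir \cite{DKM}. We include a proof for completeness.

Suppose that in one layer the overlap tends to $m_t$, and that
$u=n^{-1}\sum_jS_j(t)\xi_j$ satisfies $|u|^2\to v_t$ and
$\max_\mu|u^\mu|\to0$. This holds at $t=0$. The state of this layer depends
only on the layer itself and its $t$ predecessors. Given these layers, the
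pairs $(\xi_i,h_i(t))$ in the next layer are independent and identically
distributed, and
\[
h_i=m_t+o(1)+\xi_i\cdot u+\frac1C\sum_j(A_{ij}-c)(1+\xi_i\cdot\xi_j)S_j .
\]
Apply Lindeberg's theorem, first conditionally on $\xi_i$. The last two terms
converge to independent Gaussians of variances $v_t$ and $(1-c)\alpha$. This
gives $m_{t+1}$.

Next let $\bar u=\E[F_\theta(h_i)\xi_i]$. The function
$\E[F_\theta(h_i)\mid\xi_i]$ can be approximated in $L^2$ by
$G(\xi_i\cdot u)$, with $G$ smooth and with bounded derivatives. By Bessel's
inequality, this changes $\bar u$ by at most the $L^2$ error. Also
\[
\E[\xi_i^\mu G(\xi_i\cdot u)]=u^\mu\bigl(\E G'(\xi_i\cdot u)+O(|u^\mu|)\bigr).
\]
Gaussian integration by parts then gives
$|\bar u-(\mathcal M_x/\sigma_t)u|\to0$. The new vector $u$ equals $\bar u$
plus an average of $n$ independent centered vectors. These have covariance at
most $I$ and squared norm $(1+o(1))p$. Since $p/n\to c\alpha$, Chebyshev's
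inequality gives $v_{t+1}$. Hoeffding's inequality shows that the largest
coordinate still tends to zero. This proves \eqref{map}.

The critical load $\alpha_c(c,\theta)$ is the supremum of the $\alpha$ for
which \eqref{map} converges to a fixed point with $m>0$.

\begin{theorem}\label{T4}
In the layered network, for every $c\in(0,1]$,
\[
\mathcal G(c)=\sup_\theta\alpha_c(c,\theta)-\alpha_c(c,\infty)>0 .
\]
As $c\to0$, we have
$\alpha_c(c,\infty)=\frac2\pi\bigl(1-(1+o(1))\sqrt{2c}\bigr)$ and
\[
\mathcal G(c)=\exp\Bigl(-\frac{s_*^2+o(1)}{3\sqrt{2c}}\Bigr),
\]
where $s_*\approx2.985$ is the positive solution of $s=3\tanh s$.
\end{theorem}

\begin{proof}
The fixed points with $m>0$ correspond to the pairs $(x,y)$ with $x>0$,
$\mathcal M>0$ and $|\chi|<1$, through
\[
\sigma=\frac{\mathcal M}{x},\qquad \chi=\frac{\mathcal M_x}{\sigma},\qquad
\theta=y\sigma,\qquad
\alpha=\mathcal A(x,y):=\frac{\sigma^2}{1+c\chi^2/(1-\chi^2)} .
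\]

\emph{Convergence.} Let $(m_*,v_*)$ be such a fixed point, and suppose that
\begin{equation}\label{mon}
\tau\,(x^2+y^2)<x^2\quad\text{throughout }[m_*,1]\times[c\alpha,v_*].
\end{equation}
By \eqref{Mx}, $\mathcal M_x$ is then positive and decreasing in $x$. Moreover
$\mathcal M_y=2\phi(y-x)-2\phi(y+x)\ge0$, and at fixed $m$ and $\theta$,
\[
\frac{\partial\ln\mathcal M_x}{\partial\ln\sigma}
\ge x^2-\frac{y^2\tau}{1-\tau}>0 .
\]
So on this rectangle \eqref{map} preserves the order in which $m$ increases and
$v$ decreases. It fixes the lowest corner, and it always produces $m\le1$ and
$v\ge c\alpha$. The rectangle is therefore invariant, and the orbit of its
highest corner $(1,c\alpha)$ decreases to a fixed point with $m\ge m_*$.

On the rectangle, $x$ and $y$ are at least their values at the fixed point, and
$x\le\alpha^{-1/2}$. For $\theta=\infty$ we have $\tau=0$, and the argument
needs no condition. Hence $\alpha_c(c,\infty)=\max_x\mathcal A(x,\infty)$. The
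maximum is attained, because $0<\chi(x,\infty)<1$ by concavity and
$\mathcal A(x,\infty)\to0$ at both ends of $(0,\infty)$.

\emph{Strict gain.} Fix a maximizing $x$ and take $y$ large. By \eqref{Mx}, the
threshold lowers $\mathcal M_x$ by $2\phi(x)\tau$. It lowers
$\mathcal M=\int_0^x\mathcal M_x$ by only $O(\tau/y)$. Since $c>0$ and
$\chi>0$, the derivative of $\mathcal A$ with respect to $\chi$ is strictly
negative. Thus $\mathcal A(x,y)>\mathcal A(x,\infty)$ for large $y$. Condition
\eqref{mon} also holds for large $y$, so $\mathcal G(c)>0$.

\emph{Small connectivity.} The choice $x^4=9c/2$ gives
$\alpha_c(c,\infty)\ge\frac2\pi(1-\sqrt{2c}-O(c))$. Consider any fixed point,
with $y\le\infty$, for which $\mathcal A(x,y)\ge\alpha_c(c,\infty)$. Put
$\tau_0=2e^{-y^2/2}$. We have $\mathcal A\le\sigma^2$ and
$\sigma\le(1-\tau_0)\mathcal M(x,\infty)/x$. These force $x\to0$ and
$y\to\infty$.

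In this regime \eqref{Mx} gives
$-\mathcal M_{xx}(z,y)=(1+o(1))\sqrt{2/\pi}\,z$ for $0\le z\le x$. Hence
$1-\chi=(1+o(1))x^2/3$, and
\[
\frac\pi2\,\mathcal A(x,y)\le\frac{1-(1+o(1))x^2/3}{1+(1+o(1))\,3c/(2x^2)} .
\]
The minimum of $x^2/3+3c/(2x^2)$ is $\sqrt{2c}$. This proves the formula for
$\alpha_c(c,\infty)$, and it forces $x^4\sim9c/2$.

For such $x$ and finite $y\to\infty$, put $s=xy$. Integrating \eqref{Mx} gives
\begin{align*}
\ln\sigma(x,y)-\ln\sigma(x,\infty)&=-(1+o(1))\,\tau_0\,\frac{\sinh s}{s},\\
\chi(x,y)-\chi(x,\infty)
&=-\tau_0\Bigl[\cosh s-\frac{\sinh s}{s}+o(\cosh s)\Bigr].
\end{align*}
Between these two values of $\chi$ we have
$-\partial\ln\mathcal A/\partial\chi\sim2c/(1-\chi^2)^2\to1$. Therefore
\[
\ln\frac{\mathcal A(x,y)}{\mathcal A(x,\infty)}
=\tau_0\cosh s\,\Bigl[1-\frac{3\tanh s}{s}+o(1)\Bigr].
\]
A gain requires $s\ge s_*-o(1)$. Its size is then at most
$e^{-(1+o(1))y^2/2}$, and $y^2/2\sim s^2/(3\sqrt{2c})$. This is the upper
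bound on $\mathcal G(c)$.

For the lower bound, take a maximizing $x$ and any fixed $s>s_*$. Condition
\eqref{mon} holds for small $c$, since its left side is exponentially small in
$c^{-1/2}$ and its right side is at least of order $\sqrt c$. Finally let
$s\downarrow s_*$.
\end{proof}

\section*{6. Conclusion}

A non-monotonic neuron helps when the crosstalk that it receives also reaches
the neurons that it feeds. A negative slope then subtracts part of that
crosstalk. For the small-error capacity of noisy binary neurons on nearly
regular undirected graphs, this condition is exactly a positive clustering
coefficient, and no retrieving response does better than the reverse wedges.

Under random dilution the clustering coefficient equals the connectivity. For
this capacity, the changeover sought in \cite{ME} therefore lies at $c=0$. The
critical load of the noiseless layered network has its changeover at the same
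place, although its gain vanishes faster than any power of $c$.

Two questions remain open. One is to extend Theorem~\ref{T4} to the recurrent
randomly diluted network, where each neuron also feels its own past. The other
is to extend Theorem~\ref{T3} to sparse clustered graphs.

\end{document}
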